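# The optimal number of rows of containment sensing matrices based on the singular pseudo-symplectic space over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Tong and Zhang built compressed sensing matrices whose columns are subspaces of a singular pseudo-symplectic space and whose rows are all smaller subspaces of one type. This paper asks how many rows can be saved if the columns are kept and arbitrary subspaces may serve as rows. We treat their matrices whose rows meet the radical minimally. Over a fixed field, with columns of fixed type, asymptotically nothing can be saved as the rank grows (the radical must also grow if the columns meet it more than minimally). Saving any fixed proportion of the rows lowers the disjunctness from at least $q+\cdots+q^r$ to at most $q+\cdots+q^{r-1}$, where $r$ is the reduced dimension of a row. The restricted isometry property behaves similarly. In fixed dimension over a large field, a random algebraic choice of rows keeps the coherence up to a constant factor and, in general, saves a power of $q$. Under mild conditions its number of rows is optimal for its disjunctness, up to a constant factor.

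**Keywords** compressed sensing matrix, singular pseudo-symplectic space, disjunct matrix, inclusive matrix, density Hales–Jewett theorem

## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^t$ with at most $k$ nonzero entries is to be found from $y=\Phi x$, where $\Phi$ is an $s\times t$ matrix. The cost is the number $s$ of rows. Let $\delta_k$ be the least $\delta\ge0$ such that

$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$$

for all such $x$. If $\delta_k<1$, then $\Phi$ has the restricted isometry property (RIP) of order $k$. The coherence $\mu(\Phi)$ is the largest absolute inner product of two different normalized columns.

**Lemma 1** [2] A matrix with unit columns satisfies $\delta_k\le(k-1)\mu$.

A binary matrix is also a pooling design, and its rows are called pools. It is $(d,z)$ disjunct if each column has at least $z$ ones outside the union of any $d$ other columns. For $z=1$ we say $d$ disjunct. It is $(d,w)$ inclusive if each column has at most $w$ ones inside any such union. We call it *$k$ decodable* if it is $(k,z)$ disjunct and $(k,w)$ inclusive for some $z>w$. This is the condition under which Gao et al. [1] recover $k$ sparse signals.

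Macula [3] obtained disjunct matrices from containment of sets. Ngo and Du [4] and D'yachkov et al. [5] used containment of subspaces. Gao et al. [1] used the singular pseudo-symplectic space and compared the result with DeVore's matrices [6]. Orthogonal spaces were used recently in Ref. [7]. These subspace constructions take every subspace of one type as a pool, and it is natural to ask whether all of them are needed.

The closest question studied before is that of $q$-Turán designs, or blocking sets, where each column need only contain one pool [8–9]. There a small proportion of the pools suffices. The standard counting argument gives a lower bound of $s/L$, where $L$ is the column weight, and so leaves a gap of a factor $L$. We know of no earlier result that closes this gap for disjunct containment matrices.

In this paper we close it in two limits. Write $[r]=(q^r-1)/(q-1)$, and let $\Phi_r$, with $s_r$ rows, be the matrix of Ref. [1] specified in Sect. 2.

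1) In the large-dimension limit defined in Sect. 2, for each $d$ with $[r]\le d<[r+1]$, the least number of subspace pools giving a $d$ disjunct matrix is $(1+o(1))s_r$. The pools may have any dimensions and types. The same value holds for decodability and for the RIP in the ranges of Theorem 2.

2) For fixed dimensions and large $q$, the least number has order $ds_r/L$ when $\max\{2[r],\sqrt q\}\le d\le cq^r$, where $c>0$ depends only on the dimensions. Here we assume $s_r\le t$ and exclude columns that contain a whole nonzero radical (Theorem 5).

Both statements concern containment matrices only. Unrestricted designs can be much smaller; see Refs. [6,10].

The first result rests on the density theorem of Furstenberg and Katznelson [11–12]. Geelen and Nelson [13] applied that theorem to sets of points in finite geometries, which corresponds to $r=1$ here. We also show that our result implies the density theorem in the form used, so this input cannot be avoided. The second result uses the random algebraic method of Bukh [14]. For $r=1$ the selected pools form a subspace evasive set, and Sudakov and Tomon [15] constructed such sets by this method.

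## 2 Preliminaries

In this section we put the matrices of Ref. [1] in a reduced form and list the tools that we need.

Let $V$ be a vector space of dimension $v=2n+e$ over $F_q$, with an alternating form whose radical $E$ has dimension $e$. A totally isotropic subspace $U$ has *shape* $(i,j)$ if $\dim(U\cap E)=j$ and $\dim U=i+j$. Choosing $U\cap E$, the image of $U$ in $V/E$, and a lift of that image shows that the number of such subspaces is

$$N(i,j)=q^{i(e-j)}\binom ej_q\prod_{h=0}^{i-1}\frac{q^{2(n-h)}-1}{q^{h+1}-1}.\tag{1}$$

The isometry group $G$ of $V$ is transitive on the subspaces of each shape [16].

Fix $1\le r<a\le n$ and $0\le b\le e$. The *columns* are the $t=N(a,b)$ subspaces of shape $(a,b)$. For any family $T$ of subspaces of $V$, let $\Phi(T)$ be the $|T|\times t$ matrix whose entry at $(R,X)$ is 1 if $R\subseteq X$ and 0 otherwise. Let $\sigma(d)$ be the least $|T|$ for which $\Phi(T)$ is $d$ disjunct.

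Let $\Phi_r$ be the matrix obtained when $T$ consists of all subspaces of shape $(r,0)$. We call these subspaces *rows*. The number of rows and the column weight of $\Phi_r$ are

$$s_r=N(r,0),\qquad L=q^{rb}\binom ar_q.$$

For even $q$, this is the matrix of Ref. [1] with $k_2=k_0$, the case of its Corollary 1, Theorems 3–4 and Example 1. Indeed, its row and column subspaces are totally isotropic and contain a fixed subspace $P_0$. As in the computation of $L$ there, we read $\varepsilon=1$ as saying that they also contain $\mathbf e_{2\nu+1}$. The isotropic vectors of $P_0^\perp$ form a subspace on which the form is alternating. Its quotient by $P_0+\langle\mathbf e_{2\nu+1}\rangle$ is $V$, with

$$n=\nu-m_0+k_0,\quad e=l-k_0,\quad b=k_1-k_0,\quad a+b=m-m_0-1,\quad r=m_1-m_0-1.$$

Adding $P_0+\langle\mathbf e_{2\nu+1}\rangle$ to a pool does not change which columns contain it, so nothing is lost by taking pools in $V$. From now on $q$ is any prime power.

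By the *large-dimension limit* we mean that $q,a,b,r$ are fixed, $n\to\infty$, and also $e\to\infty$ if $b>0$. If $b=0$, then $e$ is arbitrary.

The next lemma records what $\Phi_r$ achieves. Its second part is the argument of Bose and Burton [17].

**Lemma 2** Two different columns share at most $Lq^{-r}$ rows. Moreover, if $d<[r+1]$, then for any hyperplanes $H_1,\dots,H_d$ of a column $X$, some row in $X$ lies in no $H_i$. In particular $\Phi_r$ is $d$ disjunct.

**Proof** A hyperplane of $X$ has shape $(a-1,b)$ or $(a,b-1)$. It contains $L(q^{a-r}-1)/(q^a-1)$ or $Lq^{-r}$ rows respectively. This gives the first claim.

For the second, start with $U=X$ and repeatedly replace $U$ by a hyperplane of $U$ different from every $U\cap H_i$. Then $U$ never lies in any $H_i$.

While $U$ has shape $(a,j)$ with $j\ge1$, it has $[a+j]-[a]\ge q^a>d$ hyperplanes of shape $(a,j-1)$, and we choose one of these. After reaching shape $(a,0)$, there are at least $[r+1]>d$ hyperplanes as long as $\dim U>r$. So the process ends at a row. ∎

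**Lemma 3** [11–12] Fix $q,r,D$ and $\delta>0$, and let $\dim A=r$. If $\dim B$ is large enough, every subset of $\mathrm{Hom}(A,B)$ of density at least $\delta$ contains a coset $\varphi+\mathrm{Hom}(A,Y)$, where $Y\subseteq B$ has dimension $D$.

This follows from the multidimensional density Hales–Jewett theorem [12, Theorem 1.6] with alphabet $F_q^r$. The space $Y$ is spanned by the indicator vectors of the wildcard sets.

**Lemma 4** Fix $q,r,D_1,D_2$ and $\delta>0$. There are $N_1,N_2$, with $N_2=0$ if $D_2=0$, with the following property. If $\dim A=r$ and $\dim B_i=N_i$, every subset of $\mathrm{Hom}(A,B_1\oplus B_2)$ of density at least $\delta$ contains a coset $\varphi+\mathrm{Hom}(A,Y_1\oplus Y_2)$, where $Y_i\subseteq B_i$ has dimension $D_i$.

**Proof** If $D_2=0$, this is Lemma 3. Otherwise choose $N_2$ by Lemma 3 for $D_2$ and $\delta/2$. Let $M$ be the number of cosets $\varphi_2+\mathrm{Hom}(A,Y_2)$ in $\mathrm{Hom}(A,B_2)$ with $\dim Y_2=D_2$.

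For a proportion at least $\delta/2$ of the maps $\varphi_1\in\mathrm{Hom}(A,B_1)$, the fibre of the subset over $\varphi_1$ has density at least $\delta/2$, and so contains such a coset. One coset therefore occurs for a proportion at least $\delta/(2M)$ of the $\varphi_1$. Choose $N_1$ by Lemma 3 for $D_1$ and $\delta/(2M)$, and apply that lemma to these $\varphi_1$. ∎

The last tool is a consequence of the Lang–Weil bound.

**Lemma 5** [14,18] For all $h,p$ there is an integer $C\ge1$ with the following property. For every $q$, a system of at most $h$ polynomials over $F_q$, of degree less than $p$ in at most $h$ variables, has either at most $C$ or at least $q/2$ common zeros over $F_q$.

## 3 The lower bounds and the construction

We first work in the large-dimension limit. The main step is to find, for any family with too few pools, a subspace with an $r$ dimensional quotient onto which no pool inside it projects.

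**Lemma 6** Fix $\epsilon>0$ and $D\ge1$. Far enough in the large-dimension limit, the following holds for every family $T$ with $|T|\le(1-\epsilon)s_r$. There is a subspace $Z=A\oplus Y$ of shape $(r+D,b)$, with $\dim A=r$ and $Y$ of shape $(D,b)$, such that no $R\in T$ satisfies $R+Y=Z$.

**Proof** Take $N_1,N_2$ from Lemma 4 for $D_1=D$, $D_2=b$ and $\delta=\epsilon/2$. Fix a totally isotropic subspace

$$W=A_0\oplus B_1\oplus B_2,\qquad\dim A_0=r,\quad\dim B_i=N_i,\quad W\cap E=B_2.$$

Choose $g\in G$ uniformly at random. For $\varphi\in\mathrm{Hom}(A_0,B_1\oplus B_2)$, the graph $\Gamma_\varphi=\{x+\varphi(x):x\in A_0\}$ has shape $(r,0)$. Hence $g\Gamma_\varphi$ is a uniformly random row, and

$$S_g=\{\varphi:g\Gamma_\varphi\notin T\}$$

has expected density at least $\epsilon$. So $S_g$ has density at least $\epsilon/2$ with probability at least $\epsilon/2$.

Call a subspace *large* if its shape $(i,j)$ satisfies $i\ge r$ and $(i,j)\ne(r,0)$. For a large $U\subseteq W$, the probability that $gU\in T$ is at most $s_r/N(i,j)$. By Eq. (1),

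$$\frac{N(i,j)}{s_r}\ge q^{(i+j-r)e-(i+j)j}\prod_{h=r}^{i-1}\frac{q^{2(n-h)}-1}{q^{h+1}-1}.$$

If $j=0$, then $i>r$ and the product tends to infinity. If $j>0$, then $b>0$, so $e\to\infty$ and the first factor tends to infinity. The number of subspaces of $W$ is bounded. Thus, with probability $1-o(1)$, no large subspace of $gW$ belongs to $T$.

Fix $g$ for which both events occur. By Lemma 4, $S_g$ contains a coset $\varphi+\mathrm{Hom}(A_0,Y_1\oplus Y_2)$. Put

$$A=g\Gamma_\varphi,\qquad Y=g(Y_1\oplus Y_2),\qquad Z=A\oplus Y.$$

Then $Z\cap E=gY_2\subseteq Y$, so the shapes are as stated.

Suppose $R+Y=Z$. Since $R\cap E\subseteq R\cap Y$, the shape $(i,j)$ of $R$ has $i\ge r$. If $R$ is large, then $R\notin T$. Otherwise $R$ is a complement of $Y$ in $Z$. It is then $g\Gamma_{\varphi'}$ for some $\varphi'$ in the coset, and again $R\notin T$. ∎

**Theorem 1** Fix $\epsilon>0$ and $k\ge2$. Far enough in the large-dimension limit, every family $T$ of at most $(1-\epsilon)s_r$ subspaces has the following properties.

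1) $\Phi(T)$ is not $[r]$ disjunct.

2) Either $\Phi(T)$ has a zero column, or its normalized columns satisfy $\mu\ge1/[r]$ and $\delta_k\ge(k-1)/[r]$.

3) Two different binary signals, each with $2^{r-1}q^{r(r-1)/2}$ ones, have the same image under $\Phi(T)$.

**Proof** Choose $D'\ge r$ with $q^{D'}\ge k[r]$, and apply Lemma 6 with $D=a-r+D'$. Write $Y=Y_0\oplus Y'$, where $Y_0$ has shape $(a-r,b)$ and $\dim Y'=D'$. The subspaces

$$X_\psi=\{x+\psi(x):x\in A\}\oplus Y_0,\qquad\psi\in\mathrm{Hom}(A,Y'),$$

are distinct columns. For each of the $[r]$ hyperplanes $A'$ of $A$, put

$$H(\psi,A')=X_\psi\cap(A'\oplus Y)=\{x+\psi(x):x\in A'\}\oplus Y_0.\tag{2}$$

This subspace depends only on $A'$ and $\psi|_{A'}$. By Lemma 6, each pool inside $Z$ lies in some $A'\oplus Y$. Hence each pool inside $X_\psi$ lies in some $H(\psi,A')$.

1) For each $A'$ choose $\psi_{A'}$ with kernel $A'$. Then $H(0,A')\subseteq X_{\psi_{A'}}$. So these $[r]$ columns cover the column $X_0$.

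2) Suppose no column is zero. For each $\psi$, select a subspace $H(\psi,A')$ containing a proportion at least $1/[r]$ of the pools inside $X_\psi$. There are $q^{rD'}$ maps $\psi$ and at most $[r]q^{(r-1)D'}$ subspaces of the form (2). Hence some $H$ is selected by $k$ columns.

If $H$ contains $h$ pools, these columns have weight at most $[r]h$, and any two share at least $h$ ones. Their normalizations $\alpha_1,\dots,\alpha_k$ therefore satisfy $\langle\alpha_i,\alpha_j\rangle\ge1/[r]$, and

$$\|\alpha_1+\cdots+\alpha_k\|_2^2\ge k\Big(1+\frac{k-1}{[r]}\Big).$$

3) Choose bases of $A$ and of an $r$ dimensional subspace of $Y'$, so that each $r\times r$ matrix defines a map $\psi$. Consider the upper triangular matrices with diagonal entries in $\{0,1\}$. Divide them into $\mathcal U_0$ and $\mathcal U_1$ by the parity of the number of ones on the diagonal. Each class has $2^{r-1}q^{r(r-1)/2}$ members.

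A pool not contained in $Z$ lies in no $X_\psi$. Any other pool $R$ lies in some $A'\oplus Y$. Let $A'$ have the equation $c_1x_1+\cdots+c_rx_r=0$, and let $j$ be the first index with $c_j\ne0$. Add to row $j$ of $\psi$ the multiple of $(c_1,\dots,c_r)$ that switches its diagonal entry between 0 and 1.

This is a bijection from $\mathcal U_0$ to $\mathcal U_1$ that preserves $\psi|_{A'}$. By Eq. (2), it preserves whether $R\subseteq X_\psi$. So the indicator vectors of the two classes have the same image. ∎

We can now determine the optimal number of pools.

**Theorem 2** Fix one of the following requirements on $\Phi(T)$. In the large-dimension limit, the least size of a family $T$ meeting it is $(1+o(1))s_r$, and $\Phi_r$ meets it.

1) It is $d$ disjunct, where $[r]\le d<[r+1]$.

2) It is $k$ decodable, where $[r]\le2k<q^r$.

3) Its columns are nonzero and, after they are normalized, it has the RIP of order $k$, where $[r]<k\le q^r$.

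4) It is injective on binary signals with at most $k$ ones, where $b=0$ and
$$2^{r-1}q^{r(r-1)/2}\le k<\prod_{i=1}^r(1+q^i).$$

**Proof** A $k$ decodable matrix is $2k$ disjunct: $k$ columns leave at least $z$ ones of another column uncovered, and $k$ more cover at most $w<z$ of them. So the lower bounds in 1) and 2) follow from Theorem 1, part 1). The lower bound in 3) follows from part 2), which gives $\delta_{[r]+1}\ge1$. The lower bound in 4) follows from part 3).

By Lemma 2, $\Phi_r$ satisfies 1). It satisfies 2) with $w=\lfloor kLq^{-r}\rfloor<L/2$ and $z=L-w$. Its coherence is at most $q^{-r}$, so Lemma 1 gives 3).

For 4) we use Krotov's theorem [19]. It says that if $r<a<v-r$, two disjoint nonempty families of $a$ dimensional subspaces of $F_q^v$ that cover every $r$ dimensional subspace equally often have at least $2\prod_{i=1}^r(1+q^i)$ members in total. When $b=0$, every $r$ dimensional subspace of a column is a row. So two different binary signals with the same image give such families once their common columns are removed. These families would have at most $2k$ members, which is too few. ∎

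The ranges in part 1), for $1\le r<a$, cover every $d$ with $1\le d<[a]$. In that range $\sigma(d)$ is therefore asymptotically a step function, with its jumps at $d=[r]$.

**Corollary 1** Theorems 1 and 2, with $b=0$, also hold when the columns are

1) all $a$ dimensional subspaces of $F_q^v$, as in Refs. [4–5], and $v\to\infty$; or

2) all totally singular $a$ dimensional subspaces of a nondegenerate unitary or orthogonal space over $F_q$ whose Witt index tends to infinity.

Here $s_r$ counts the $r$ dimensional subspaces of the same kind.

**Proof** Put $E=0$ in the proofs. The geometry was used only through three facts. There are admissible subspaces of arbitrarily large dimension, and all their subspaces are admissible. A group of linear maps is transitive on the admissible subspaces of each dimension. For fixed $i>r$, those of dimension $i$ outnumber those of dimension $r$ by a factor tending to infinity.

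The first fact is clear, and the second is Witt's theorem. For the third, let $n$ be the largest dimension of an admissible subspace. One of dimension $i$ lies in at least $[n-i]$ of dimension $i+1$, and each of those has only $[i+1]$ hyperplanes. ∎

Next we show that the term $o(1)$ is tied to the density problem of Lemma 3.

**Theorem 3** Let $b=0$, $D\ge1$, $1\le d<[r+1]$ and $a\ge r+d+D$. Let $\alpha$ be the largest density of a subset of $\mathrm{Hom}(F_q^r,F_q^{v-r})$ containing no coset $\varphi+\mathrm{Hom}(F_q^r,Y)$ with $\dim Y=D$. Then

$$\sigma(d)\le(1-\alpha/4)s_r.$$

Consequently part 1) of Theorem 2 implies Lemma 3.

**Proof** Write $V=A\oplus B$ with $\dim A=r$, and take an extremal set $S\subseteq\mathrm{Hom}(A,B)$. Since $\binom vr_q<4q^{r(v-r)}$, the graphs of its members form a proportion at least $\alpha/4$ of all $r$ dimensional subspaces. By averaging over $GL(V)$, we may assume that at least $\alpha s_r/4$ of these graphs are rows. Delete these rows from $\Phi_r$.

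Suppose the result is not $d$ disjunct. Then the remaining rows in some column $X$ are covered by hyperplanes $H_1,\dots,H_d$ of $X$. By Lemma 2, some row $R\subseteq X$ lies in no $H_i$. It was deleted, so it is the graph of some $\varphi\in S$.

The space $Y=B\cap H_1\cap\cdots\cap H_d$ has dimension at least $a-r-d\ge D$. For $\theta\in\mathrm{Hom}(A,Y)$, the graph $R'$ of $\varphi+\theta$ satisfies $R'+Y=R+Y$. So $R'$ lies in $X$ and in no $H_i$. It is a row because $b=0$, and hence it was deleted too. Thus $\varphi+\mathrm{Hom}(A,Y)\subseteq S$, a contradiction.

Finally, take $d=[r]$, $a=r+d+D$ and $e\in\{0,1\}$. Theorem 2 then forces $\alpha\to0$ as $v\to\infty$, which is Lemma 3. ∎

We now fix the dimensions and let $q$ grow. This is the limit in which Ref. [1] makes its comparison with DeVore's matrices. Put $u=a+b$.

**Theorem 4** Fix $n,e,a,b,r$. There is an integer $B\ge1$ such that, for all large $q$ and every $\lambda$ with $\sqrt q\le\lambda\le q^r$, some set $T$ of rows of $\Phi_r$ has the following properties.

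1) Every column of $\Phi(T)$ has weight within $\lambda^{3/4}$ of $\lambda$.

2) Two different columns share at most $B$ ones.

3) $|T|\le(\lambda+\lambda^{3/4})s_r/L$.

In particular, $\lambda=q^r$ gives coherence at most $2Bq^{-r}$ with at most $(1+o(1))s_rq^{-r(u-r-1)}$ rows.

**Proof** Put $h=r(u-r-1)$ and $p=8uv+8$. Note that $L\ge q^{r(u-r)}=q^{h+r}$. Fix a basis of $V$, and identify each $r$ dimensional subspace with its reduced row echelon matrix, a point of $F_q^{rv}$.

Choose independent, uniformly random polynomials $f_1,\dots,f_h$ of degree less than $p$ in $rv$ variables. Their values at any $p$ or fewer distinct points are independent and uniform. Indeed, for each of the points, a product of at most $p-1$ affine functions vanishes at the others but not at that point.

Put each row on which all the $f_i$ vanish into $T$, independently with probability $\lambda q^h/L\le1$. Each row then belongs to $T$ with probability $\lambda/L$, and any $p$ of these events are independent.

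Let $W_X$ be the weight of a column $X$. Its mean is $\lambda$. Expand $\mathbb E(W_X-\lambda)^p$ as a sum over $p$-tuples of rows in $X$. A tuple in which some row occurs exactly once contributes zero. Any other tuple has $j\le p/2$ distinct rows and contributes at most $(\lambda/L)^j$ in absolute value. There are at most $p^p$ patterns of equal entries, so

$$\mathbb E(W_X-\lambda)^p\le p^p\lambda^{p/2}.$$

Markov's inequality gives

$$\Pr\big(|W_X-\lambda|>\lambda^{3/4}\big)\le p^p\lambda^{-p/4}\le p^pq^{-uv-1}.$$

There are at most $q^{uv}$ columns. Hence 1) holds with probability $1-o(1)$.

Now let $H$ be a subspace of dimension $u-1$, with reduced echelon matrix $M_H$. The reduced echelon matrices of its $r$ dimensional subspaces are the products $KM_H$, where $K$ is an $r\times(u-1)$ reduced echelon matrix of rank $r$. Fixing the pivots of $K$ gives an affine subspace of $F_q^{rv}$ of dimension at most $h$, which we call a cell. Each $H$ has at most $2^u$ cells.

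Let $\zeta$ be the number of common zeros of the $f_i$ in a given cell. The cell has at most $q^h$ points, and any $j\le p$ distinct points are all zeros with probability $q^{-hj}$. Thus $\mathbb E\zeta^p\le p^p$. With $C$ from Lemma 5,

$$\Pr(\zeta>C)\le\Pr(\zeta\ge q/2)\le(2p/q)^p.$$

There are at most $2^uq^{uv}$ cells in all. So, with probability $1-o(1)$, every $H$ contains at most $B=2^uC$ members of $T$. The intersection of two different columns lies in some $H$, which proves 2).

Fix $T$ satisfying 1) and 2). By transitivity, each row lies in exactly $tL/s_r$ columns. Hence $|T|\,tL/s_r=\sum_XW_X$, which gives 3). ∎

This construction has the optimal order.

**Theorem 5** Fix $n,e,a,b,r$ with $b=0$ or $b<e$, and let $B$ be as in Theorem 4. Suppose that $q$ is large, $s_r\le t$, and $\max\{2[r],\sqrt q\}\le d\le q^r/(5B)$. Then

$$\frac12\cdot\frac{ds_r}{L}\le\sigma(d)\le10B\cdot\frac{ds_r}{L}.$$

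The upper bound is met by a $d$ decodable row submatrix of $\Phi_r$.

**Proof** Apply Theorem 4 with $\lambda=5Bd$. For large $q$, the weights are at least $\lambda/2>2Bd$ and $|T|\le2\lambda s_r/L$. Any $d$ columns cover at most $w=Bd$ ones of another column, and leave more than $w$ uncovered. This proves the upper bound.

For the lower bound, first note that each hyperplane $H$ of a column $X$ lies in a second column. If $H$ has shape $(a-1,b)$, its image in $V/E$ lies in at least $q+1$ totally isotropic subspaces of dimension $a$, and each of them lifts to a column through $H$. If $H$ has shape $(a,b-1)$, then $b<e$, and we add to $H$ a vector of $E$ outside $X$. So if $\Phi(T)$ is $d$ disjunct, the pools inside $X$ cannot be covered by $d$ hyperplanes of $X$.

Choose $Y$ of codimension $r$ in $X$ with $X\cap E\subseteq Y$. The $[r]$ hyperplanes of $X$ through $Y$ cover all subspaces of $X$ of shape $(i,j)$ with $i<r$. Any other proper subspace can be covered by one more hyperplane. Hence a column $X\notin T$ contains at least $\kappa=d-[r]+1$ pools with $i\ge r$, and none of these is a column.

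Each such pool contains a row, so it lies in at most $tL/s_r$ columns. If $t_0$ columns belong to $T$, then

$$|T|\ge t_0+(t-t_0)\frac{\kappa s_r}{tL}\ge\frac{\kappa s_r}{L},$$

because $\kappa\le L$ and $s_r\le t$. Finally, $\kappa\ge d/2$. ∎

We compare this optimum with DeVore's construction [6]. Under the hypotheses of Theorem 5, take $d=\lfloor cq^r\rfloor$ for a small constant $c>0$. By Eq. (1), $\sigma(d)$ has order $q^\gamma$, where

$$\gamma=r+r(2n+e-a-b)-\frac{r(r-1)}2\ge3r.$$

The inequality uses $n\ge a\ge r+1$ and $e\ge b$. DeVore's matrix over $F_{q^r}$, with polynomials of a sufficiently large fixed degree, has at least $t$ columns, is $d$ decodable, and has $q^{2r}$ rows. So at equal signal length and sparsity, the best containment matrix on these columns needs at least order $d^3$ rows, against order $d^2$ for DeVore's.

**Example 1** Let $q=4$, $a=4$ and $b=1$. Then $\Phi_1$ and $\Phi_2$ have column weights 340 and 5712, as in Example 1 of Ref. [1]. There $\Phi_1$ is used for sparsity at most 2, and the much larger $\Phi_2$ for sparsity 3, 4 and 5. Since $[2]=5$, part 2) of Theorem 2 applies for $3\le k\le7$. As $n,e\to\infty$, every 3 decodable containment matrix on these columns has at least $(1-o(1))s_2$ rows. Asymptotically, no intermediate number of pools suffices.

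**Example 2** Let $e=b=0$, $a=n=5$, $r=1$ and $q\to\infty$. Then $\Phi_1$ has about $q^9$ rows and $q^{15}$ columns. By Theorem 4, about $q^6$ of these rows already give coherence $O(1/q)$. By Theorem 5, $\sigma(\lfloor cq\rfloor)$ has order $q^6$ for each small fixed $c>0$.

## 4 Conclusions

We have measured how far the matrices $\Phi_r$ of Ref. [1] can be improved by a different choice of subspace pools. In the large-dimension limit they are optimal up to a factor $1+o(1)$ for each requirement of Theorem 2, and so are the subspace designs of Corollary 1. In fixed dimension over a large field, the number of rows can be divided by about $q^{r(a+b-r-1)}$ at the cost of a constant factor in the coherence. Under the hypotheses of Theorem 5, this order is best possible for the resulting disjunctness.

The dimensions needed for the first result are very large, because they come from Lemma 3. The construction in the second is probabilistic. Where the change between the two behaviours takes place remains open.
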